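# Market Clearing with an ε Shortfall in Directed Power Networks: The Approximation Threshold Is 2ε + O(ε²), Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the market-clearing problem of Cook, Faber, Marathe, Srinivasan and Sussmann. Given a directed network with priced suppliers, weighted customers and a budget, one must accept a set of customers and deliver to each at least a $1-\epsilon$ fraction of its demand. The accepted weight is compared with $OPT$, the largest weight that can be served in full.

We determine, to first order in $\epsilon$, how far their approximation guarantee can be improved. For fixed $\epsilon\le 1/2$ and $\delta>0$, a deterministic polynomial-time algorithm obtains weight $(2\epsilon-\delta)OPT$. Unless $P=NP$, no polynomial-time algorithm guarantees a fraction larger than $2\epsilon/(1-\epsilon)$, even with one supplier and unit capacities. We also construct instances, for $\epsilon\le1/3$, in which no solution exceeds $\epsilon/(1-\epsilon)$ times the value of their linear programming relaxation.

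**Key words and phrases:** market clearing, splittable flow, bicriteria approximation, inapproximability, Shapley value, integrality gap.

## 1 Introduction

The operator of a congested power network must turn some customers away. Cook et al. [4] formulated this choice as a combinatorial problem and studied its complexity. When accepted demands must be met exactly, the problem contains INDEPENDENT SET, and is hard to approximate within nearly $\sqrt m$ on networks with $m$ arcs. They therefore allowed each accepted customer to fall short of its demand by a fraction $\epsilon$.

For weights in $[0,1]$, $\epsilon\le1/2$ and $OPT<m$, they state a guarantee of $\Omega(\epsilon\cdot OPT^2/m)$. They measure this against the hardness of the exact problem. That hardness does not survive the relaxation, however, so it does not tell us how much profit a given shortfall can buy.

We show that the answer is independent of the size of the network, and we identify its leading constant. For example, a shortfall of 10% lets the operator efficiently secure any fixed fraction of $OPT$ below $0.2$, whereas securing $0.215\cdot OPT$ in directed networks is $NP$-hard.

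**Organization.** Section 2 defines the problem, states the results and reviews earlier work. Section 3 gives two examples that explain the constant 2. Section 4 proves the hardness result. Section 5 develops the probabilistic tools with which Section 6 obtains the asymptotically matching algorithm. Section 7 examines the linear program of [4], and Section 8 lists what remains open.

## 2 Problem Definitions and Results

An instance consists of a digraph $G=(V,E)$ with capacities $c_e$, disjoint sets $S$ of suppliers and $C$ of customers, and a budget $B>0$. Supplier $s$ charges $p(s)>0$ per unit of flow that it originates. Customer $i$ has demand $d_i>0$, weight $w_i>0$ and *density* $\rho_i=w_i/d_i$. All data and fixed parameters are rational. We allow $B=\infty$, and we write $d(T)=\sum_{i\in T}d_i$, and likewise for other vectors.

**Definition 1** *A vector $y\ge0$ indexed by $C$ is* deliverable *if some flow from $S$ respects the capacities and has net inflow $y_i$ at each customer $i$. A set $A\subseteq C$ is* $\theta$-feasible *if the vector equal to $\theta d_i$ on $A$, and zero elsewhere, is deliverable at cost at most $B$. The largest weight of a 1-feasible set is denoted by $OPT$.*

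The $\epsilon$-relaxed problem of [4, Section 6] asks for a heavy $(1-\epsilon)$-feasible set.

**Definition 2** *The* threshold *$\beta^*(\epsilon)$ is the supremum of all $\beta$ for which a deterministic polynomial-time algorithm finds, on every instance, a $(1-\epsilon)$-feasible set of weight at least $\beta\cdot OPT$.*

We need two standard facts. Let $c(U)$ be the total capacity of the arcs entering $U\subseteq V$. By the max-flow min-cut theorem, $y$ is deliverable if and only if $y(U)\le c(U)$ for all $U\subseteq V\setminus S$.

Next, let $g(T)$ be the maximum total flow to $T\subseteq C$ when customer $i$ may take at most $d_i$ and costs are ignored. The function $g$ is nondecreasing and submodular [12], with $g(\emptyset)=0$ and $g(\{i\})\le d_i$. When $B=\infty$ and $\theta\le1$,

$$A\text{ is }\theta\text{-feasible}\iff g(T)\ge\theta\, d(T)\ \text{ for all }T\subseteq A. \tag{1}$$

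We write $g(T'\mid T)=g(T\cup T')-g(T)$.

### 2.1 Summary of Results

For $0<\epsilon<1/e$, let $\alpha(\epsilon)\in(0,1)$ be the unique solution of
$$\frac{1-e^{-\alpha}}{\alpha}=1-\epsilon .$$
The inequality $1-e^{-\alpha}\le 2\alpha/(2+\alpha)$ gives $\alpha(\epsilon)\le2\epsilon/(1-\epsilon)$. Our main result combines Theorems 4.2 and 6.1.

**Theorem 2.1** *Assume $P\ne NP$. For directed networks and every fixed $0<\epsilon<1/e$,*
$$2\epsilon\ \le\ \beta^*(\epsilon)\ \le\ \alpha(\epsilon)\ \le\ \frac{2\epsilon}{1-\epsilon}.$$
*Unconditionally, $\beta^*(\epsilon)\ge\min\{2\epsilon,1\}$ for every $0<\epsilon<1$.*

The algorithm permits arbitrary demands, weights and prices, and it violates neither the capacities nor the budget.

Theorem 7.2 of [4] is stated in terms of the value $y^*$ of a linear program. For that benchmark, Theorem 7.1 shows that no guarantee above $\epsilon y^*/(1-\epsilon)$ is possible when $\epsilon\le1/3$, regardless of running time. An analysis against $y^*$ therefore loses asymptotically at least half of what can be achieved against $OPT$. When $B=\infty$, Theorem 7.2 matches this example up to a factor $O(\log(1/\epsilon))$.

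Apart from [4], the closest work we know is that of Davies, Guruswami and Ren [5] on bicriteria set packing. There, $q$ of the given sets are promised to partition the universe, and each chosen set must keep a prescribed fraction of its elements for itself. They choose $(1-\delta)q$ sets that each keep a $\delta^2/800$ fraction. They also prove hardness when both fractions are sufficiently close to 1, on instances where $q$ is linear in the number of sets.

Without that last property, Theorem 4.2 gives an explicit hardness curve for their problem. By flow integrality, Theorem 6.1 chooses $(2\epsilon-\delta)q$ sets, with each set $F$ keeping $\lfloor(1-\epsilon)|F|\rfloor$ elements. A related bipartite model, in which shortfalls incur monetary penalties, was studied by Feige, Immorlica, Mirrokni and Nazerzadeh [7].

Our hardness proof is a short deduction from Feige's theorem on maximum coverage [6]. Most of the work lies in showing that it is asymptotically tight, and for this we borrow several ideas:

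- Weighted Shapley values are treated by Kalai and Samet [11], and their potential is due to Hart and Mas-Colell [9].
- Local search guided by squared weights was introduced by Berman [2].
- Filmus and Ward [8] used an averaged potential for submodular maximization. Buchbinder and Feldman [3] derandomized it by dividing the solution into a constant number of classes.
- We separate scales by the shifting technique [1, 10].

The main new ingredient is the comparison inequality of Theorem 5.3, which holds for general polymatroid rank functions.

## 3 Illustrative Examples: The Value of Sharing

**Example 1.** Let $\epsilon\le1/2$ and $\theta=1-\epsilon$, and ignore the budget. The algorithm GREEDY scans the customers by nonincreasing density and accepts each one that keeps the accepted set $\theta$-feasible.

Place all customers behind one arc of capacity $r$. One customer has demand and weight $r$. Another $\lfloor\epsilon r/\theta\rfloor+1$ customers have demand 1 and weight slightly above 1. For large $r$, GREEDY accepts the small customers and must reject the large one. It obtains only about $\epsilon/(1-\epsilon)$ of the optimum, because the whole conflict is charged to the customer considered last.

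**Example 2.** Suppose that an accepted customer $j$ and an applicant $i$ need the same unit of capacity. Let $i$ bear the fraction $\rho_j^2/(\rho_i^2+\rho_j^2)$ of the resulting deficit. Valued at the density of $i$, this loss is
$$\frac{\rho_i\rho_j^2}{\rho_i^2+\rho_j^2}\le\frac{\rho_j}{2}.$$
So a unit of accepted weight does at most half a unit of damage. If an applicant is refused only after losing an $\epsilon$ fraction of its demand, we may hope for the ratio $2\epsilon$.

This calculation is only motivation. In a network, a customer can be obstructed by a group of others without being obstructed by any one of them. Section 5 proves that the constant $1/2$ nevertheless persists.

## 4 Hardness Results

We use Feige's theorem in the following form, which is what his reduction establishes.

**Theorem 4.1 ([6, Theorem 5.3 and its proof])** *Fix $\gamma>0$. Given a universe $W$, an integer $q$, and a family of subsets of $W$ each of size $|W|/q$, it is NP-hard to distinguish the following cases:*

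*(a) some $q$ of the sets partition $W$;*

*(b) any $q$ of the sets cover at most $(1-1/e+\gamma)|W|$ elements.*

**Theorem 4.2** *Fix $0<\epsilon<1/e$ and $\alpha(\epsilon)<\alpha\le1$. It is NP-hard to distinguish instances with $OPT=q$ from instances in which every $(1-\epsilon)$-feasible set has weight less than $\alpha q$. This holds for acyclic digraphs with one supplier, unit capacities, unit weights, equal demands and $B=\infty$.*

*Proof.* Put $\sigma=(1-\epsilon)\alpha-(1-e^{-\alpha})$. It is positive because $(1-e^{-\alpha})/\alpha$ is decreasing. Apply Theorem 4.1 with $0<\gamma<e^{-1}-e^{-1-\sigma/2}$.

We may assume $q\ge2/\sigma$, since smaller $q$ can be handled by enumeration. We may also assume that the family has a fractional cover of total weight $q$, since this holds in case (a) and can be tested by linear programming. Consequently, for every $W'\subseteq W$, some set contains at least $|W'|/q$ elements of $W'$.

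Create one vertex per element, and one customer of demand $|W|/q$ per set. Draw an arc from the supplier to each element, and from each element to every set containing it. In case (a), $OPT=q$.

Suppose that some $(1-\epsilon)$-feasible set has at least $\alpha q$ customers, and keep exactly $\lceil\alpha q\rceil$ of them. Each element carries at most one unit. The corresponding sets therefore leave uncovered at most the fraction $1-(1-\epsilon)\alpha=e^{-\alpha}-\sigma$ of $W$.

Add $q-\lceil\alpha q\rceil$ further sets greedily. The uncovered fraction is then at most
$$(e^{-\alpha}-\sigma)\,e^{-(1-\alpha)+1/q}\le(1-\sigma)\,e^{-1+1/q}\le e^{-1-\sigma/2}<e^{-1}-\gamma .$$
This is impossible in case (b). ∎

## 5 Probabilistic Tools: Shares and Their Potential

In this section, $g$ is any nondecreasing submodular function with $g(\emptyset)=0$ and $g(\{i\})\le d_i$. Fix an integer $L\ge4$ and let $\eta=1/L$.

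A *colored set* is a set $A\subseteq C$ together with a map $\chi:A\to\{1,\dots,L\}$. Let $Z_1,\dots,Z_L$ be independent exponential random variables of mean 1. Define
$$\tau_j=\rho_j^2Z_{\chi(j)},\qquad A_u=\{j\in A:\tau_j>u\},\qquad \Psi(A)=\int_0^\infty \mathbf E[g(A_u)]\,du .$$

For $i\notin A$ and a color $a$, the *share* $\varphi_{i,a}(A)$ is the increase in $\Psi$ caused by adding $i$ with color $a$, divided by $\rho_i^2$. Thus

$$\varphi_{i,a}(A)=\rho_i^{-2}\int_0^\infty\mathbf E\big[\mathbf 1\{\rho_i^2Z_a>u\}\;g(i\mid A_u)\big]\,du. \tag{2}$$

Substituting $u=\rho_i^2z$ gives

$$\varphi_{i,a}(A)=\int_0^\infty e^{-z}\,\mathbf E\big[\,g(i\mid A_{\rho_i^2z})\ \big|\ Z_a>z\big]\,dz. \tag{3}$$

In particular, the share lies in $[0,d_i]$. For a member $i\in A$, write $\varphi_i(A)=\varphi_{i,\chi(i)}(A\setminus\{i\})$.

We show that the members' shares can be supplied simultaneously, that shares can be estimated deterministically, and that the shares offered to a fully feasible set are large in total.

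**Lemma 5.1** *For every $T\subseteq A$, we have $\sum_{i\in T}\varphi_i(A)\le g(T)$.*

*Proof.* For $i\in A$, let
$$D_i(z)=\{j\in A\setminus\{i\}:\chi(j)=\chi(i),\ \rho_j\ge\rho_i\}\ \cup\ \{j\in A:\chi(j)\ne\chi(i),\ \tau_j>\rho_i^2z\}.$$
This set is independent of $Z_{\chi(i)}$. It is contained in $(A\setminus\{i\})_{\rho_i^2z}$ whenever $Z_{\chi(i)}>z$. By (3) and submodularity,
$$\varphi_i(A)\le\int_0^\infty e^{-z}\,\mathbf E[g(i\mid D_i(z))]\,dz=\mathbf E\big[g(i\mid D_i(Z_{\chi(i)}))\big].$$

Almost surely, $D_i(Z_{\chi(i)})=\{j\in A\setminus\{i\}:\tau_j\ge\tau_i\}$. If $T$ is listed by nonincreasing $\tau$, this set contains every predecessor of $i$. Submodularity and telescoping then give $\sum_{i\in T}g(i\mid D_i(Z_{\chi(i)}))\le g(T)$. Take expectations. ∎

**Lemma 5.2** *Any share of customer $i$ can be computed deterministically to within $\eta d_i$, using a number of evaluations of $g$ that depends only on $L$.*

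*Proof.* Conditioned on $Z_a>z$, the variable $Z_a-z$ is again exponential. Let $Z_0$ be a further independent exponential variable of mean 1. By (3), $\varphi_{i,a}(A)=\mathbf E[g(i\mid D)]$, where
$$D=\big\{j\in A:\ \rho_j^2\big(Z_{\chi(j)}+Z_0\mathbf 1\{\chi(j)=a\}\big)>\rho_i^2Z_0\big\}.$$
For positive arguments, $D$ grows with each of $Z_1,\dots,Z_L$ and shrinks as $Z_0$ grows. Hence $g(i\mid D)\in[0,d_i]$ is monotone in each variable separately.

Fix a uniform distribution on finitely many positive rationals whose distribution function is everywhere within $\eta/(L+1)$ of the exponential one. Substitute it for the $L+1$ variables, one at a time. By monotonicity, each substitution changes the expectation by at most $\eta d_i/(L+1)$. The final expectation is a sum of constantly many terms. ∎

**Theorem 5.3** *Let $O\subseteq C$ satisfy $g(O)=d(O)$, and let $A$ be any colored set. There is a color $a$ such that*
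$$\sum_{i\in O\setminus A}\rho_i\big(d_i-\varphi_{i,a}(A)\big)\le\Big(\frac12+2\eta\Big)\,w(A\setminus O).$$

*Proof.* Put $A'=A\setminus O$. Choose a color $a$ whose members in $A'$ have total weight at most $\eta\,w(A')$. We shall charge the left-hand side to the members of $A'$.

**Defining the charges.** Number the customers of $O\setminus A$ as $1,\dots,q$ with $\rho_1\ge\dots\ge\rho_q$. Let $O_r=(O\cap A)\cup\{1,\dots,r\}$. Since $g(O)=d(O)$ and no marginal value exceeds the corresponding demand, $g(r\mid O_{r-1})=d_r$. Since $A_u\subseteq A'_u\cup O_{r-1}$,

$$d_r-g(r\mid A_u)\le g(r\mid O_{r-1})-g(r\mid A'_u\cup O_{r-1})=g(A'_u\mid O_{r-1})-g(A'_u\mid O_r). \tag{4}$$

Order $A'$ color by color, with $a$ last, and by nonincreasing density within each color. For $j\in A'$, let $F_j(u)$ consist of those predecessors of $j$ that have color $\chi(j)$ or belong to $A_u$. This set has three properties:

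1. If $j\in A_u$, it is exactly the set of predecessors of $j$ in $A'_u$.
2. It depends only on the variables of earlier colors, so it is independent of the pair $(Z_{\chi(j)},Z_a)$.
3. It shrinks as $u$ grows.

Let $\mu_{r,j}(u)=\mathbf E[g(j\mid O_r\cup F_j(u))]$. This quantity lies in $[0,d_j]$. By submodularity and property 3, it is nonincreasing in $r$ and nondecreasing in $u$.

Expand both terms on the right of (4) along the order of $A'$, using property 1. Insert the result into (2), using property 2 and the identity $\int_0^\infty\Pr(\rho_r^2Z_a>u)\,du=\rho_r^2$. The left-hand side of the theorem is then at most $\sum_{j\in A'}J_j$, where
$$J_j=\int_0^\infty\sum_{r=1}^q\frac{\Pr(\rho_r^2Z_a>u,\ \tau_j>u)}{\rho_r}\,\big(\mu_{r-1,j}(u)-\mu_{r,j}(u)\big)\,du .$$

It suffices to prove that $J_j\le2w_j$ when $\chi(j)=a$, and that $J_j\le w_j/2$ otherwise. Fix $j$, and abbreviate $\rho=\rho_j$ and $\mu_r=\mu_{r,j}$.

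**The case $\chi(j)=a$.** The probability is at most $e^{-u/(2\rho_r^2)}e^{-u/(2\rho^2)}$. Also, $\max_{s>0}s^{-1}e^{-u/(2s^2)}=(eu)^{-1/2}$. The differences $\mu_{r-1}(u)-\mu_r(u)$ are nonnegative and sum to at most $d_j$. Therefore
$$J_j\le d_j\int_0^\infty(eu)^{-1/2}e^{-u/(2\rho^2)}\,du=\sqrt{2\pi/e}\;\rho\, d_j\le2w_j .$$

**The case $\chi(j)\ne a$.** The probability equals $e^{-u/\rho_r^2}e^{-u/\rho^2}$. Define
$$K(s,u)=-\frac{\partial}{\partial s}\Big(\frac{e^{-u/s^2}}{s}\Big)=\frac{e^{-u/s^2}}{s^2}\Big(1-\frac{2u}{s^2}\Big).$$
For $u>0$ we have $\int_{\rho_r}^\infty K(s,u)\,ds=e^{-u/\rho_r^2}/\rho_r$ and $\int_0^\infty K(s,u)\,ds=0$.

Let $r(s)$ be the number of indices $r$ with $\rho_r>s$. Telescoping gives
$$\sum_{r=1}^q\frac{e^{-u/\rho_r^2}}{\rho_r}\big(\mu_{r-1}(u)-\mu_r(u)\big)=\int_0^\infty K(s,u)\big(\mu_{r(s)}(u)-\mu_q(u)\big)\,ds=\int_0^\infty K(s,u)\,\mu_{r(s)}(u)\,ds .$$

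Put $z(s)=\rho^2/(\rho^2+s^2)$. Then $\int_0^\infty e^{-u/\rho^2}|K(s,u)|\,du\le z(s)+2z(s)^2$, which is integrable in $s$. We may therefore exchange the integrals:

$$J_j=\int_0^\infty\!\!\int_0^\infty e^{-u/\rho^2}K(s,u)\,\mu_{r(s)}(u)\,du\,ds. \tag{5}$$

For fixed $s$, the kernel $K(s,u)$ is positive when $u<s^2/2$ and negative when $u>s^2/2$. The function $\mu_{r(s)}$ is nondecreasing. Replacing it by its value at $s^2/2$ can therefore only increase the inner integral. That value lies in $[0,d_j]$. Moreover,
$$\int_0^\infty e^{-u/\rho^2}K(s,u)\,du=z(s)-2z(s)^2=-\frac{d}{ds}\big(s\,z(s)\big),$$
which is positive exactly when $s>\rho$. Hence (5) yields
$$J_j\le d_j\int_\rho^\infty-\frac{d}{ds}\big(s\,z(s)\big)\,ds=d_j\,\rho\,z(\rho)=\frac{w_j}{2}.\qquad∎$$

## 6 An Approximation Algorithm for the Market-Clearing Mechanism

**Theorem 6.1** *Fix $0<\epsilon\le1/2$ and $\delta>0$. There is a deterministic polynomial-time algorithm that, on every instance, finds a $(1-\epsilon)$-feasible set of weight at least $(2\epsilon-\delta)OPT$.*

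We first treat instances that have no budget and whose data lie in a polynomial range. We then remove both restrictions. The constant $\eta=1/L$ is chosen at the end.

### 6.1 Local search

**Lemma 6.2** *Let $g$ be as in Section 5, let $0<\epsilon\le1/2$, and put $\theta=1-\epsilon$. Let $\Delta$ be the ratio of the largest to the smallest value of $w_i^2/d_i$. For fixed $L$, with time and evaluations of $g$ polynomial in the input size and $\Delta$, we can find $A\subseteq C$ such that:*

*(i) $g(T)\ge\theta\,d(T)$ for all $T\subseteq A$;*

*(ii) $w(A)\ge(2\epsilon-20\eta)\,w(O)$ for every $O$ with $g(O)=d(O)$.*

*Proof.* Start with $A=\emptyset$, and estimate shares by Lemma 5.2. Apply the following moves until neither is possible.

- **Remove** a member $i$ whose estimated share is below $(\theta+\eta)d_i$.
- **Admit** a nonmember $i$ with color $a$ if its estimated share in that color is at least $(\theta+5\eta)d_i$.

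Consider
$$\Phi(A)=\Psi(A)-(\theta+3\eta)\sum_{j\in A}\rho_j^2d_j .$$
A move involving $i$ increases $\Phi$ by at least $\eta\rho_i^2d_i=\eta w_i^2/d_i$. Initially $\Phi=0$, and always $\Phi\le\Psi(A)\le\sum_{j\in C}\rho_j^2d_j$. So there are at most $L|C|\Delta$ moves.

At termination, $\varphi_i(A)\ge\theta d_i$ for every member $i$. Lemma 5.1 gives (i).

Also, $d_i-\varphi_{i,a}(A)\ge(\epsilon-6\eta)d_i$ for every nonmember $i$ and every color $a$. Theorem 5.3 gives
$$(\epsilon-6\eta)\,w(O\setminus A)\le(\tfrac12+2\eta)\,w(A\setminus O).$$
Hence $w(A\setminus O)\ge(2\epsilon-20\eta)\,w(O\setminus A)$. Adding $w(A\cap O)$ and using $2\epsilon\le1$ proves (ii). ∎

### 6.2 Budgets and arbitrary data

We begin with a way of combining two flows.

**Lemma 6.3** *Suppose that $y$ and $y'$ have disjoint supports and are deliverable at costs $b$ and $b'$. We can efficiently find $0\le y''\le y'$, with $y''(C)\ge y'(C)-y(C)$, such that $y+y''$ is deliverable at cost at most $b+b'$.*

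*Proof.* Add a common source and a common sink. Limit each supplier to the sum of its outputs in the two flows, and limit customer $i$ to $y_i+y'_i$. Every flow in this network costs at most $b+b'$, and the maximum flow value is at least $y'(C)$.

Augment the flow for $y$ to a maximum flow along shortest augmenting paths. No arc into the sink ever loses flow. The resulting delivery vector therefore has the required form $y+y''$. ∎

*Proof of Theorem 6.1.* Choose $L$ so that $38\eta\le\min\{\delta,\epsilon\}$, and let $\epsilon'=\epsilon-8\eta$. If $B=\infty$, replace it by $d(C)\max_s p(s)$.

**Step 1: separating scales.** Discard every customer that cannot be fully served on its own within the budget. The largest remaining weight $w_{\max}$ is at most $OPT$. Let $k$ be the number of remaining customers, and let $R=kL$. Discard all customers of weight below $w_{\max}/R$. This loses at most $\eta\,OPT$.

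Give customer $i$ the *level* $\lfloor\log_Rd_i\rfloor$. For each residue modulo $L$, run the remaining steps after discarding the customers whose level has that residue, and return the best result. For some residue, there remains a 1-feasible set $O$ with $w(O)\ge(1-2\eta)OPT$. We analyze that run.

The surviving levels form *bands* of $L-1$ consecutive levels. Within a band, demands differ by a factor at most $R^L$ and weights by a factor at most $R$. Thus $\Delta\le R^{L+2}$ within a band. Because a whole level separates consecutive bands,

$$\text{the total demand in the bands below that of } i \text{ is at most } kd_i/R=\eta d_i. \tag{6}$$

**Step 2: one band.** Given a band $C'$ and a number $b>0$, we find a set $A(C',b)\subseteq C'$ with the following two properties.

(a) The amounts $(1-\epsilon')(1-\eta)d_i$ on $A(C',b)$ are deliverable at cost at most $(1+4\eta)b$.

(b) Its weight is at least $(2\epsilon'-20\eta)\,w(O')$ for every $O'\subseteq C'$ that can be fully served at cost at most $b$.

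Let $d_{\min}$ be the smallest demand in $C'$. Forbid production at suppliers whose price exceeds $b/(\eta d_{\min})$. A flow of cost at most $b$ draws at most $\eta d_{\min}$ from them. Deleting the corresponding paths from the flow for $O'$ therefore leaves each $i\in O'$ at least $(1-\eta)d_i$.

Leave unrestricted the suppliers whose price is at most $\eta b/d(C')$. They contribute at most $\eta b$ to the cost of any flow that we use.

The other prices lie within a factor $L^2kR^L$ of one another. Divide them into $M=O(\log R)$ classes, with the prices of class $h$ in $[p_h,(1+\eta)p_h]$. Enumerate all nonnegative integer vectors $(n_1,\dots,n_M)$ with sum at most $(L+1)M$. There are at most $2^{(L+2)M}$ of them, which is polynomial for fixed $L$.

For each vector, limit the total output of class $h$ to $n_h\eta b/(Mp_h)$. This is an ordinary capacity constraint: feed the class from a new common source through one new vertex. Every flow within these limits, of value at most $d(C')$, costs at most
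$$\eta b+(1+\eta)^2b\le(1+4\eta)b .$$
Apply Lemma 6.2 to this network, with customers $C'$, demands $(1-\eta)d_i$, parameter $\epsilon'$ and no budget. Let $A(C',b)$ be the heaviest set found over all vectors. Property (a) follows from (1).

For (b), round the spending of $O'$ on each class up to a multiple of $\eta b/M$. The multipliers sum to at most $(L+1)M$, so they form one of the enumerated vectors. In the corresponding network, $O'$ can receive all of its reduced demands. Now apply Lemma 6.2(ii).

**Step 3: dividing the budget.** Compute $A(C',b)$ for each nonempty band $C'$ and each $b\in\{B/R,2B/R,\dots,B\}$. By dynamic programming, select one value of $b$ per band so that the values sum to at most $(1+\eta)B$ and the total weight is largest. Let $A$ be the union of the selected sets.

A path decomposition divides the cost of serving $O$ among at most $k$ bands. Rounding each part up to a positive multiple of $B/R$ adds at most $\eta B$ in total. By (b),
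$$w(A)\ge(2\epsilon'-20\eta)\,w(O)\ge(2\epsilon-36\eta)(1-2\eta)\,OPT\ge(2\epsilon-\delta)\,OPT .$$

**Step 4: combining the flows.** Merge the flows from (a) by Lemma 6.3, proceeding from the lowest band upward, with the new band as $y'$. Each merge leaves the deliveries to earlier bands unchanged. By (6), a customer $i$ in the new band loses at most $\eta d_i$.

The total cost is at most $(1+4\eta)(1+\eta)B\le(1+6\eta)B$. Divide the flow by $1+6\eta$. It now meets the budget, and each $i\in A$ receives at least
$$\frac{(1-\epsilon')(1-\eta)-\eta}{1+6\eta}\,d_i\ \ge\ (1-\epsilon'-8\eta)\,d_i=(1-\epsilon)\,d_i .\qquad∎$$

## 7 Extensions: The Limits of the LP Relaxation

Throughout this section, $B=\infty$. The relaxation (LP1) of [4] has, for each customer $i$, a variable $x_i\in[0,1]$ and a flow $f^{(i)}$ from $S$ to $i$ of value at least $x_id_i$. It maximizes $\sum_iw_ix_i$ subject to

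$$\sum_if^{(i)}_e\le c_e\quad\text{and}\quad f^{(i)}_e\le x_ic_e\qquad\text{for all }e\text{ and }i. \tag{7}$$

Let $y^*$ be its optimal value.

### 7.1 An integrality gap

**Theorem 7.1** *For every $0<\epsilon\le1/3$, there is a directed instance with one supplier and unit weights in which $y^*\ge(1-\epsilon)/\epsilon$, but no two customers form a $(1-\epsilon)$-feasible set.*

*Proof.* Put $\lambda=(1-\epsilon)/\epsilon\ge2$. Take $k>\lambda$ customers, and let $x=\lambda/k$ and $c_h=(1-x)^{h-1}$.

For each of the $k!$ orderings of the customers, create a separate directed path $s,v_1,\dots,v_k$ from the supplier $s$. Give the path arc entering $v_h$ capacity $c_h$. Add an arc, also of capacity $c_h$, from $v_h$ to the customer in position $h$. Every customer has demand $d=(k-1)!\sum_hc_h$.

Set all $x_i=x$. On each path, send $xc_h$ to the customer in position $h$. Each customer then receives $xd$. The first constraint of (7) holds because $x\sum_{h'\ge h}c_{h'}\le c_h$. The second holds because the capacities decrease along each path. Thus $y^*\ge\lambda$.

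Now fix two customers. On a path where their positions are $h'<h$, they can jointly receive at most $c_{h'}$, whereas the path contributes $c_{h'}+c_h$ to their total demand. The later of the two has position $h$ in exactly $2(h-1)(k-2)!$ orderings. Their joint shortfall, as a fraction of $2d$, is therefore at least
$$\frac{\sum_h(h-1)c_h}{(k-1)\sum_hc_h}\ \xrightarrow[k\to\infty]{}\ \frac{\int_0^1te^{-\lambda t}\,dt}{\int_0^1e^{-\lambda t}\,dt}=\frac1\lambda-\frac1{e^\lambda-1}.$$
For $\lambda\ge2$ we have $e^\lambda-1>\lambda(\lambda+1)$. The limit consequently exceeds $1/(\lambda+1)=\epsilon$, and any sufficiently large $k$ gives the required instance. ∎

### 7.2 A nearly matching guarantee

**Theorem 7.2** *If $B=\infty$ and $0<\epsilon\le1/2$, then GREEDY returns a $(1-\epsilon)$-feasible set $A$ with*
$$w(A)\ge\frac{y^*}{1+(2/\epsilon)\ln(2/\epsilon)} .$$

*Proof.* Let $\theta=1-\epsilon$ and $T=\ln(2/\epsilon)$. Fix an optimal solution of (LP1) and a prefix $I$ of the scanning order. Let $y$ equal $\theta d_i$ on $A\cap I$ and zero elsewhere. Put
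$$Y=y(C),\qquad Q=I\setminus A,\qquad X=\sum_{i\in Q}x_id_i .$$
We claim that $X\le2TY/\epsilon$.

Each $i\in Q$ was rejected, while $y$ is deliverable. Hence there is a set $U_i\subseteq V\setminus S$ containing $i$ with $c(U_i)<y(U_i)+\theta d_i$. Define
$$\nu(v)=\sum_{i\in Q:\ v\in U_i}x_i,\qquad V_t=\{v:\nu(v)>t\},\qquad M_e=\sum_{i\in Q:\ e\text{ enters }U_i}x_i .$$
For $e=(u,v)$ we have $M_e\ge\max\{0,\nu(v)-\nu(u)\}$. It follows that

$$\int_0^\infty c(V_s)\,ds\ \le\ \sum_ec_eM_e\ \le\ \theta X+\int_0^\infty y(V_s)\,ds. \tag{8}$$

In the same way, the arcs with head in $V_t$ contribute at least $\int_t^\infty c(V_s)\,ds$ to the middle sum.

Let $r(t)=c(V_t)-y(V_t)\ge0$ and $H(t)=\int_t^\infty r(s)\,ds$. By (8), $H(0)\le\theta X$.

Decompose the flows $f^{(i)}$, $i\in Q$, into paths. By the first constraint of (7), the paths meeting $V_t$ carry at most $c(V_t)$ in total. Every other path of $f^{(i)}$ enters $U_i$ through an arc whose head is outside $V_t$. The second constraint of (7), together with (8), therefore gives
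$$X-c(V_t)\le\sum_{e:\ \mathrm{head}(e)\notin V_t}c_eM_e\le\theta X+tY-H(t).$$
Since $c(V_t)\le r(t)+Y$, we obtain $r(t)-H(t)\ge\epsilon X-(1+t)Y$.

Multiply by $e^t$ and integrate over $[0,T]$:
$$\theta X\ge H(0)-e^TH(T)\ge\epsilon X(e^T-1)-YTe^T .$$
Thus $X\ge e^T(\epsilon X-TY)$. As $e^T=2/\epsilon$, the claim follows.

Since $x_i\le1$ for accepted customers, every prefix $I$ satisfies
$$\sum_{i\in I}x_id_i\le(1+2T/\epsilon)\,d(A\cap I).$$
Number the customers in scanning order and put $\rho_{|C|+1}=0$. Multiply the inequality for the $h$th prefix by $\rho_h-\rho_{h+1}\ge0$, and sum over $h$. This gives $y^*\le(1+2T/\epsilon)\,w(A)$. ∎

## 8 Discussion and Concluding Remarks

Unless $P=NP$, a small permitted shortfall $\epsilon$ lets the operator of a directed network efficiently guarantee a fraction $2\epsilon+O(\epsilon^2)$ of the optimal profit, and no more. Prices, budgets and unequal weights do not affect the leading term, since the hard instances have none of them and the algorithm handles all of them. The running time is polynomial for fixed $\epsilon$ and $\delta$, but its exponent is large, and we do not claim that the algorithm is practical.

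Three questions remain open.

1. We have not determined $\beta^*(\epsilon)$ exactly for any $\epsilon\in(0,1/2)$. In particular, assuming $P\ne NP$, the shortfall at which it reaches 1 is only located in $[1/e,1/2]$.
2. Our algorithms apply to undirected networks, but the proof of Theorem 4.2 uses the directions of the arcs. The undirected threshold may be larger.
3. Without a budget, the best guarantee against $y^*$ lies between $\Omega(\epsilon/\log(1/\epsilon))$ and $(1+o(1))\epsilon$. We do not know whether the logarithm is necessary.

## References

[1] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1):153–180, 1994.

[2] P. Berman. A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs. *Nordic Journal of Computing*, 7(3):178–184, 2000.

[3] N. Buchbinder and M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. arXiv:2408.03583, 2024.

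[4] D. Cook, V. Faber, M. Marathe, A. Srinivasan and Y. J. Sussmann. Computational aspects of market-clearing mechanisms in deregulated power industry. Preliminary version in *Proc. 25th ICALP*, LNCS 1443, pp. 604–615, 1998.

[5] S. Davies, V. Guruswami and X. Ren. Scheduling problems with constrained rejections. arXiv:2511.00184, 2025.

[6] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[7] U. Feige, N. Immorlica, V. S. Mirrokni and H. Nazerzadeh. A combinatorial allocation mechanism with penalties for banner advertising. In *Proc. International World Wide Web Conference*, 2008.

[8] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 43(2):514–542, 2014.

[9] S. Hart and A. Mas-Colell. Potential, value, and consistency. *Econometrica*, 57(3):589–614, 1989.

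[10] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1):130–136, 1985.

[11] E. Kalai and D. Samet. On weighted Shapley values. *International Journal of Game Theory*, 16(3):205–222, 1987.

[12] N. Megiddo. Optimal flows in networks with multiple sources and sinks. *Mathematical Programming*, 7:97–107, 1974.
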